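# Unbiased Simulation of Log Normalizing Constants: A Converse to Path Sampling and the Least Achievable Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path sampling estimates the logarithm of a ratio of normalizing constants without bias. We ask which other methods do so, and how accurate they can be. We assume exact draws from an arbitrary family of positive densities, and require unbiasedness to persist when all the unnormalized densities are multiplied by a common unknown factor. We prove that every such estimator with one draw and finite variance is path sampling along a random path, apart from a centering term and draws that contribute nothing to its mean. The Rao distance is therefore the least error of all unbiased averages with a nonadaptive design. Estimators that combine draws can do better. When the Rao distance is finite, we find their least asymptotic error over all adaptive designs, and approach it by an exactly unbiased pairwise correction to path sampling. This error is strictly below the Rao distance unless the log ratio of the two target densities is normally distributed. In the normal location-scale example of Gelman and Meng, the variance along the best path is too large by a factor tending to $\pi^2/4$ as the targets separate. In the multivariate normal family, the least asymptotic error grows as the logarithm of the Jeffreys divergence, uniformly in the dimension.

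*Key words and phrases:* Bridge sampling, Jeffreys divergence, optimal design, Rao distance, superposition principle, thermodynamic integration.

## 1. THE NEED FOR UNBIASEDNESS ON THE LOG SCALE

Suppose we can draw from the densities $p_\theta(\omega)=q(\omega|\theta)/z(\theta)$, $\theta\in\Theta$, and want $\lambda=\log\{z(\theta_1)/z(\theta_0)\}$. Log-likelihoods with missing data, free energy differences and cross-validation scores are often sums of many such quantities. In these sums independent errors partly cancel, whereas biases accumulate.

Importance sampling and its annealed version (Neal, 2001) are unbiased for the ratio, but not for its logarithm. Path sampling, the formulation of thermodynamic integration given by Gelman and Meng (1998), works directly on the log scale. For a smooth curve $\theta(t)$ from $\theta_0$ to $\theta_1$, it rests on

$$\lambda=\int_0^1E_{\theta(t)}[U(\omega,t)]\,dt,\qquad U(\omega,t)=\frac{d}{dt}\log q(\omega|\theta(t)).\tag{1}$$

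One uniform $t$ and one draw from $p_{\theta(t)}$ thus give an unbiased estimate. Rischard, Jacob and Pillai (2018) exploit this property for Bayesian cross-validation.

Earlier work on efficiency has mostly fixed either the type of estimator or the sampled densities. Gelman and Meng optimize over paths and arrive at the Rao distance. The same quantity appears as thermodynamic length in Crooks (2007), and as the limiting error of several annealed estimators in Chehab, Hyvärinen and Risteski (2023). Reinhardt and Grubmüller (2020) optimize the intermediate densities for chains of pairwise estimators. For a fixed finite set of densities, optimal bridge sampling (Bennett, 1976; Meng and Wong, 1996) and its multistate extension are asymptotically efficient, though biased (Gill, Vardi and Wellner, 1988; Kong et al., 2003; Tan, 2004; Shirts and Chodera, 2008). Micaletto (2026) gives finite-sample bounds in that setting. To our knowledge, it has not been asked whether (1) has a converse, or whether the Rao distance limits unbiased methods in general.

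We answer both questions in the framework of Section 2. Section 3 shows that unbiasedness with one draw forces a path, and that no bounded number of draws allows part of the geometric path to be skipped. Section 4 finds the least asymptotic variance of all unbiased procedures when the Rao distance is finite. Section 5 evaluates it for normal families. The longer arguments are in the Appendix.

## 2. A GENERAL FRAMEWORK FOR UNBIASED SIMULATION

### 2.1 Procedures and Common Factors

Let $\Omega$ and $\Theta$ be standard Borel spaces, and let $\mu$ be a $\sigma$-finite measure on $\Omega$. We assume that $q(\omega|\theta)$ is strictly positive, jointly measurable and $\mu$-integrable, and that distinct values of $\theta$ give distinct distributions. The set $\Theta$ indexes all the densities from which we are prepared to draw, including the targets $\theta_0\ne\theta_1$. No smoothness is assumed. Subscripts $0$ and $1$ refer to the targets, and

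$$\Delta(h)=E_1h-E_0h.$$

Unbiasedness has content only relative to a class of problems, since in a single problem the constant $\lambda$ is a perfect estimator. Following Kong et al. (2003), we regard the baseline measure as unknown. A *factor* is a measurable function $w(\omega)$ bounded away from $0$ and $\infty$. Multiplying every $q(\cdot|\theta)$ by $w$ changes $p_\theta$ into $wp_\theta/E_\theta w$, and changes $\lambda$ into

$$\lambda(w)=\lambda+\log\frac{E_1w}{E_0w}.$$

We write $E^w$ for expectation in the modified problem.

A *procedure with $n$ draws* selects $\theta^1,\ldots,\theta^n$ in turn, using auxiliary random numbers and the earlier draws. At step $i$ it receives a fresh exact draw $\omega_i$ at $\theta^i$. At the end it reports a measurable function $\hat\lambda$ of everything it has seen. Its rules may not involve $w$. We call it *unbiased* if, for every factor $w$,

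$$E^w\hat\lambda\equiv E\left[\hat\lambda\prod_{i=1}^n\frac{w(\omega_i)}{E_{\theta^i}w}\right]=\lambda(w).\tag{2}$$

Bridge and path sampling are procedures in this sense, because they use only ratios $q(\omega|\theta)/q(\omega|\theta')$, from which $w$ cancels. Quadrature and methods that differentiate the target in $\omega$ are outside the framework.

Taking $w=1+\varepsilon h$ in (2), with $h$ bounded, and differentiating at $\varepsilon=0$ gives

$$E\left[\hat\lambda\sum_{i=1}^n\{h(\omega_i)-E_{\theta^i}h\}\right]=\Delta(h).\tag{3}$$

We evaluate variances at $w=1$, since any other factor can be absorbed into $\mu$. The object of study is

$$v_n=\inf\{n\operatorname{var}(\hat\lambda):\hat\lambda\text{ is unbiased and uses }n\text{ draws}\},$$

with $\inf\emptyset=\infty$.

### 2.2 Paths and the Rao Distance

A *path* consists of measurable functions $\theta(t)\in\Theta$ and $u_t(\omega)$, $0\le t\le T$, with two properties. First, the *length*

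$$\ell=\int_0^T(E_{\theta(t)}u_t^2)^{1/2}\,dt$$

is finite. Second, the curve in $L^1(\mu)$ defined by

$$\gamma_t=p_0+\int_0^tu_s\,p_{\theta(s)}\,ds\tag{4}$$

equals $p_{\theta(t)}$ for almost every $t$, and $\gamma_T=p_1$. Thus $u_t$ is the score along the path, and it has mean zero for almost every $t$.

The *Rao distance* $\rho$ is the infimum of the lengths of paths. For normal families this is the classical Rao distance. Indeed, the first two moments are absolutely continuous along any path, and by the Cauchy–Schwarz inequality their speed in the Fisher metric is at most $(Eu_t^2)^{1/2}$.

Differentiating $\log\int w\gamma_t\,d\mu$ gives the general form of (1):

$$\int_0^TE^w_{\theta(t)}u_t\,dt=\lambda(w)-\lambda.\tag{5}$$

If $t$ is drawn from the density $\pi(t)=(E_{\theta(t)}u_t^2)^{1/2}/\ell$, then $\lambda+u_t(\omega)/\pi(t)$ is unbiased, with variance $\ell^2$. It differs from the usual $U/\pi$ by a function of $t$ alone. This centering plays the role of the optimal rescaling in Lemma 1 of Gelman and Meng (1998). It is tuned to $w=1$, but the estimator is unbiased for every $w$. Hence $v_1\le\rho^2$.

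## 3. A CONVERSE TO PATH SAMPLING

### 3.1 One Draw Forces a Path

A one-draw procedure samples $\theta$ from some *design* $\xi$. Averaging over the auxiliary random numbers given $(\omega,\theta)$ does not involve $w$ and does not increase the variance. We may therefore take the estimator to be a function $f(\omega,\theta)$.

**THEOREM 1.** *Let $f$ be an unbiased one-draw estimator with design $\xi$ and finite variance, and put $s_\theta=f(\cdot,\theta)-E_\theta f$. Then there are a random path, with score $u_t=s_{\theta(t)}$, and a nonnegative measure $\xi'$ such that*

$$\xi(B)=E\int_0^T1\{\theta(t)\in B\}\,dt+\xi'(B)\tag{6}$$

*for all measurable $B\subset\Theta$, and $\int E^w_\theta s_\theta\,\xi'(d\theta)=0$ for every factor $w$. Consequently,*

$$v_1=\rho^2.$$

In words, one part of the design is the time spent by a random path. On that part the estimator is the $U$ of (1), up to a function of $\theta$. The remaining draws only add noise.

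PROOF. Let $A_1,A_2,\ldots$ be a countable algebra that generates the $\sigma$-field of $\Omega$, and put

$$x_i(\theta)=E_\theta1_{A_i},\qquad c_i(\theta)=E_\theta[s_\theta1_{A_i}].$$

Let $\beta$ have finitely many nonzero entries. For small $\varepsilon$, unbiasedness at $w=1$ and at $w=1+\varepsilon\sum\beta_i1_{A_i}$ gives

$$\int\frac{\varepsilon\,\beta\cdot c(\theta)}{1+\varepsilon\,\beta\cdot x(\theta)}\,\xi(d\theta)=\log\frac{1+\varepsilon\,\beta\cdot x(\theta_1)}{1+\varepsilon\,\beta\cdot x(\theta_0)}.$$

Comparing coefficients of $\varepsilon^k$ shows that

$$\int c(\theta)\cdot\nabla\phi(x(\theta))\,\xi(d\theta)=\phi(x(\theta_1))-\phi(x(\theta_0))\tag{7}$$

for $\phi(x)=(\beta\cdot x)^k$. Powers of linear forms span the polynomials, and polynomials are dense in $C^1([0,1]^r)$. Hence (7) holds for every $C^1$ function of finitely many coordinates.

Equation (7) describes a steady flow with velocity $c$, a unit source at $x(\theta_0)$ and a unit sink at $x(\theta_1)$. In Appendix A.1 we extract its streamlines, which give the random path and (6). By (5), the first term of (6) accounts for all of $\int E^w_\theta s_\theta\,d\xi=\lambda(w)-\lambda$, so $\xi'$ contributes zero. Finally,

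$$\operatorname{var}(f)\ge\int E_\theta s_\theta^2\,d\xi\ge\left(\int(E_\theta s_\theta^2)^{1/2}\,d\xi\right)^2\ge(E\ell)^2\ge\rho^2.\qquad\square$$

**COROLLARY 1.** *Suppose that $\theta^1,\ldots,\theta^n$ are determined in advance by auxiliary random numbers $R$, and that $\hat\lambda=\sum_if_i(\omega_i,R)$ is unbiased. Then $\operatorname{var}(\hat\lambda)\ge\rho^2/n$.*

PROOF. Assume the variance is finite. Choose $i$ uniformly and report $\lambda+n\{f_i-E(f_i|R)\}$. This is an unbiased one-draw estimator. Its variance is $nE\operatorname{var}(\hat\lambda|R)\le n\operatorname{var}(\hat\lambda)$. □

Gelman and Meng (1998, Section 2.3) suggest taking weighted averages over different paths. Corollary 1 covers such averages, as well as stratified and randomized-grid designs. For a single $\lambda$, none that is unbiased can improve on the shortest paths.

### 3.2 A Bounded Number of Draws

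With several draws the estimator can be nonlinear and the design adaptive. An intermediate value property still remains necessary.

**THEOREM 2.** *Suppose an unbiased procedure with $n$ draws exists for some $n$. Then, for every bounded $g$, the closure of $\{E_\theta g:\theta\in\Theta\}$ contains the interval between $E_0g$ and $E_1g$.*

PROOF. Call the closure $K$. For real $\zeta>\sup|g|$, taking $w=\zeta-g$ in (2) gives

$$E\left[\hat\lambda\prod_{i=1}^n\frac{\zeta-g(\omega_i)}{\zeta-E_{\theta^i}g}\right]=\lambda+\log\frac{\zeta-E_1g}{\zeta-E_0g}.$$

The left side is holomorphic on $\mathbb C\setminus K$. The right side is holomorphic off the interval and jumps by $2\pi i$ across each interior point. By analytic continuation the two sides agree in both open half-planes. Every interior point therefore belongs to $K$. □

For example, restrict the geometric path $q_0^{1-\theta}q_1^\theta$ to a set $\Theta\subset[0,1]$ containing both endpoints. With $g=q_1/(q_0+q_1)$, the mean $E_\theta g$ is continuous and strictly increasing in $\theta$. Unbiasedness thus requires $\Theta$ to be dense. If an interval of temperatures is omitted, no bridge, quadrature rule or bias correction with a bounded number of draws can repair the omission.

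For general families, however, two draws can do what one cannot. Let $\mu$ be uniform on the disk of radius $1/2$ about the origin, and let $q(\omega|\theta)=1+\theta\cdot\omega$. Let $\Theta$ consist of the unit circle and the isolated point $\theta_0=0$, so that $\rho=\infty$. Under a factor $w$, the log ratio at $\theta$ is $F(\theta)=\log(1+\theta\cdot y)$, where $y=E_0^w\omega$. The integral of the Laplacian $\nabla^2F$ along the chord from $\theta$ to $\theta'$ is

$$-\frac{|\theta-\theta'|\,|y|^2}{(1+\theta\cdot y)(1+\theta'\cdot y)}=-E^w Z,\qquad Z=\frac{|\theta-\theta'|\;\omega\cdot\omega'}{q(\omega|\theta)\,q(\omega'|\theta')},$$

where one draw is made at each end.

By Green's formula, the mean of $F$ on the circle is $-(2\pi)^{-1}\int_{|\theta|<1}\log|\theta|\,\nabla^2F\,d\theta$. Also, $\log|\theta|$ is the mean of $\log(2|\theta\cdot e|)$ over unit vectors $e$. Choose $e$ uniformly and $s$ uniformly in $[-1,1]$, and use the chord $\theta\cdot e=s$. Then $\pi^{-1}\log(2|s|)\,Z$ is unbiased for the mean of $F$ on the circle. Path sampling along the circle estimates the difference between $F(\theta_1)$ and that mean. Selecting one of these two estimators by a fair coin, and doubling it, shows that $v_2<\infty=v_1$.

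## 4. THE LEAST ACHIEVABLE ERROR

### 4.1 A Distance Dual to the Rao Distance

Define

$$\delta=\sup\{\Delta(h):h\text{ bounded},\ \operatorname{var}_\theta(h)\le1\text{ for all }\theta\in\Theta\}.\tag{8}$$

Thus $\delta$ is the largest separation of the targets achieved by one statistic whose variance is controlled throughout the family. Truncation does not increase a variance, so unbounded $h$ may also be used in (8). By (4), $\Delta(h)=\int\operatorname{cov}_{\theta(t)}(h,u_t)\,dt$ along any path, and hence $\delta\le\rho$.

**THEOREM 3.** *For every $n$, $v_n\ge\delta^2$. If $\rho<\infty$, then:*

*(a) $v_n\to\delta^2$ as $n\to\infty$.*

*(b) $\delta<\rho$, unless $\log(p_1/p_0)$ is normally distributed under $p_0$.*

*(c) A single sequence of unbiased procedures satisfies $n\operatorname{var}^w(\hat\lambda_n)\to\delta(w)^2$ for every factor $w$, where $\delta(w)$ is (8) for the modified problem.*

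The lower bound is the Cramér–Rao argument. If $h$ satisfies the constraint in (8), the sum in (3) is a martingale with variance at most $n$, so $\Delta(h)^2\le n\operatorname{var}(\hat\lambda)$. We prove (a) next. Parts (b) and (c) are proved in Appendices A.3 and A.4.

### 4.2 Correcting Path Sampling by Swaps

We first need a good design. The following lemma is an analogue of Elfving's (1952) duality in optimal design, and is proved in Appendix A.2.

**LEMMA 1.** *For each $\delta'>\delta$ there is a finitely supported design $\xi^*$ such that $\Delta(h)^2\le\delta'^2\int\operatorname{var}_\theta(h)\,d\xi^*$ for all bounded $h$.*

By Theorem 2, a finite design cannot by itself support an unbiased estimator. We shall give a small share of the draws to a path, and use all the draws to cancel the large variance that results.

Let $X=(\omega,\theta)$ and $X'=(\omega',\theta')$ be independent draws under a design $\xi$. Given $\theta$, $\theta'$ and the unordered pair $\{\omega,\omega'\}$, the other assignment of draws to parameters has probability

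$$b=\frac{q(\omega'|\theta)q(\omega|\theta')}{q(\omega|\theta)q(\omega'|\theta')+q(\omega'|\theta)q(\omega|\theta')}.$$

This involves neither $w$ nor any normalizing constant. For square-integrable $a(\omega,\theta)$, put

$$K_a(X,X')=b\,\{a(\omega,\theta)+a(\omega',\theta')-a(\omega',\theta)-a(\omega,\theta')\}.$$

This is $a(X)+a(X')$ minus its conditional expectation, so $E^wK_a=0$ for every $w$. Averaging over such swaps is familiar from parallel tempering (Coluzza and Frenkel, 2005; Dupuis, Wu and Snarski, 2018). Here it supplies control variates. If $f$ is an unbiased one-draw estimator and $X_1,\ldots,X_n$ are independent, then

$$\hat\lambda_a=\frac1n\sum_if(X_i)-\frac1{n(n-1)}\sum_{i<j}K_a(X_i,X_j)\tag{9}$$

is exactly unbiased for every $a$ and every $n\ge2$.

**LEMMA 2.** *Let $f$ be an unbiased one-draw estimator with design $\xi$ and finite variance, centered so that $E_\theta f=\lambda$. Suppose $\Delta(h)^2\le B\int\operatorname{var}_\theta(h)\,d\xi$ for all bounded $h$. Then*

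$$\inf_a\lim_{n\to\infty}n\operatorname{var}(\hat\lambda_a)\le B.$$

PROOF. Work in $L^2$ of the law of $X$, and define the bounded operator $La=E(K_a|X)$. Estimator (9) is a $U$-statistic with kernel $\{f(X)+f(X')-K_a\}/2$. By Hoeffding's (1948) variance formula,

$$n\operatorname{var}(\hat\lambda_a)=\|f-\lambda-La\|^2+O(1/n).$$

Since $K_a$ is symmetric and is the residual from a conditional expectation,

$$\langle a',La\rangle=\tfrac12E[K_{a'}K_a].$$

Thus $L$ is self-adjoint, and its range is dense in the orthogonal complement of its null space. The infimum in the lemma is therefore $\|e\|^2$, where $e$ is the projection of $f-\lambda$ on the null space.

The null space consists of those $a$ with $K_a=0$. Since $b>0$, Fubini's theorem shows that these are the square-integrable functions of the form $h(\omega)+k(\theta)$. Now $f-\lambda$ is orthogonal to all functions of $\theta$, and hence so is $e$. It follows that $e=h-E_\theta h$ for some $h$, and

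$$\|e\|^2=\int\operatorname{var}_\theta(h)\,d\xi=\int\operatorname{cov}_\theta(f,h)\,d\xi.$$

Let $h_j$ be $h$ truncated at $\pm j$. By (3),

$$\int\operatorname{cov}_\theta(f,h_j)\,d\xi=\Delta(h_j)\le B^{1/2}\|e\|.$$

The integrand is dominated by $\{\operatorname{var}_\theta(f)\operatorname{var}_\theta(h)\}^{1/2}$. Letting $j\to\infty$ gives $\|e\|^2\le B$. □

PROOF OF THEOREM 3(a). Since $\rho<\infty$, there is an unbiased one-draw estimator $f_0$ with finite variance and some design $\xi_0$. Put $\xi=(1-\varepsilon)\xi^*+\varepsilon\xi_0$. The estimator $f_0\,d\xi_0/d\xi$ is unbiased under $\xi$ and has finite variance. Center it, and apply Lemma 2 with $B=\delta'^2/(1-\varepsilon)$. Then let $\varepsilon\downarrow0$ and $\delta'\downarrow\delta$. □

## 5. THEORETICAL ILLUSTRATIONS WITH NORMAL FAMILIES

Gelman and Meng (1998, Section 4.4) compare methods on the targets $N(0,1)$ and $N(D,1)$, treating the normalizing constants as unknown. When both the mean and the variance may vary, their best path, optimally rescaled, has error

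$$\rho=\sqrt8\,\sinh^{-1}(D/\sqrt8)\sim\sqrt8\log D.$$

The next result gives the least error over all unbiased procedures and extends it to any dimension. Write

$$J=\int(p_1-p_0)\log(p_1/p_0)\,d\mu$$

for the Jeffreys divergence.

**THEOREM 4.** *Let $\Theta$ index all nondegenerate normal densities on $\mathbb R^d$.*

*(a) For $d=1$ and the targets $N(0,1)$ and $N(D,1)$, as $D\to\infty$,*

$$\delta\sim\frac{4\sqrt2}{\pi}\log D,\qquad\frac{\rho^2}{\delta^2}\to\frac{\pi^2}{4}.$$

*(b) There are absolute constants $c,C>0$ such that, for every $d$ and every pair of normal targets,*

$$c\log(1+J)-C\le\delta\le\frac{\sqrt8}{\pi}\log(1+J)+C.$$

The proof is in Appendix A.5. Since $J=D^2$ in (a), the constant $\sqrt8/\pi$ in (b) is sharp. To leading order, the one-dimensional example is therefore the hardest normal problem with a given large divergence, in any dimension.

TABLE 1. *Least errors for unbiased averages ($\rho$) and, asymptotically, for all unbiased procedures ($\delta$)*

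| Family | Targets | $\rho=\sqrt{v_1}$ | $\delta=\lim\sqrt{v_n}$ |
|---|---|---|---|
| All positive densities | any | $2\arccos\int\sqrt{p_0p_1}\,d\mu$ | $\int\lvert p_1-p_0\rvert\,d\mu$ |
| $N(m,1)$ | $N(0,1)$, $N(D,1)$ | $D$ | $D$ |
| $N(m,\sigma^2)$ | $N(0,1)$, $N(D,1)$ | $\sim\sqrt8\log D$ | $\sim(2/\pi)\sqrt8\log D$ |
| Normals on $\mathbb R^d$ | $N(0,I)$, $N(0,4I)$ | $\sqrt{2d}\log2$ | of order $\log d$ |

In the first row of Table 1, $\rho$ is given by Lemma 2 of Gelman and Meng (1998). The constraint in (8) says there that $h$ has essential oscillation at most $2$, and $\delta^2$ is the optimal variance of ratio importance sampling (Chen and Shao, 1997). In the second row, $h(\omega)=\omega$ shows that plain path sampling is optimal for every $n$. The exception in Theorem 3(b) therefore does occur. In the last row $J=9d/8$, and combining draws lowers the asymptotic variance from order $d/n$ to order $(\log d)^2/n$.

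## 6. SUMMARY AND FURTHER RESEARCH

In the common-factor framework, path sampling is essentially the only way to estimate $\lambda$ without bias from one draw, and the Rao distance is the exact limit for nonadaptive averages. With many draws, the path is needed only to secure unbiasedness, and an arbitrarily small share of the sample suffices for that purpose. The rest can be placed at finitely many densities, and the error falls to $\delta$.

Three limitations remain. First, Theorem 3 lets $n\to\infty$ in a fixed problem. We have no bound on the sample size needed to approach $\delta^2$, and in the last row of Table 1 it may grow very rapidly with $d$. Second, our variance results assume exact draws and ignore the cost of finding the design and computing (9). Third, Theorem 2 does not apply to debiasing methods that use an unbounded random number of draws (e.g., Blanchet and Glynn, 2015).

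It would be useful to have simple choices of $a$ in (9), and to know how fast $v_n$ approaches its limit. The example in Section 3.2 also raises the problem of characterizing, for each $n\ge2$, the families with $v_n<\infty$.

## APPENDIX

### A.1 Construction of the Random Path

We use the stationary case of the superposition principle of Ambrosio and Trevisan (2014, Theorem 7.1):

> Let $M$ be a finite measure on $\mathbb R^\infty$, and let $v$ be a Borel vector field with $M$-integrable coordinates. Suppose $\int v\cdot\nabla\phi\,dM=0$ for every bounded $C^1$ function $\phi$ of finitely many coordinates with bounded gradient. Then, for each $S>0$, there is a measure $\Lambda$ on continuous curves indexed by $[0,S]$ whose time marginals equal $M$. It is concentrated on coordinatewise absolutely continuous solutions of $\dot y=v(y)$.

To apply it we close up the flow through an extra dimension, a device going back to Smirnov (1994).

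Suppose a measure $\nu\le\xi$ satisfies (7) with the right side multiplied by $\kappa>0$. We claim there is a measure of mass $\kappa/2$ on paths with score $s_{\theta(t)}$ whose occupation measure is at most $\nu$.

In $\mathbb R\times\mathbb R^\infty$, identify $\theta$ with $(0,x(\theta))$. This map is Borel and injective, so it has a Borel image and a Borel inverse. Add the return arc

$$k(r)=\big(r(1-r),\ (1-r)x(\theta_1)+rx(\theta_0)\big),\qquad0\le r\le1.$$

Let $v=(0,c(\theta))$ at $\theta$, let $v=k'(r)$ at $k(r)$ for $0<r<1$, and let $v=0$ elsewhere. Let $M$ be $\nu$ plus $\kappa$ times the image of Lebesgue measure under $k$. The two parts contribute opposite amounts to $\int v\cdot\nabla\phi\,dM$, so the principle applies.

By Fubini's theorem, $\Lambda$-almost every curve lies in $\Theta$ or on the arc at almost every time. Consider a maximal time interval on which its first coordinate is positive. By continuity the curve stays on the arc throughout that interval, and it moves with $\dot r=1$. All such intervals therefore have length one, except that the first and last may be shorter. If $N$ is their number, then $N\le S+2$. The total time on the arc is at most $N$, so

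$$\int N\,d\Lambda\ge\kappa S.$$

Between consecutive intervals, the curve makes an excursion from $\theta_0$ to $\theta_1$ and lies in $\Theta$ at almost every time. Shift each excursion to start at time zero. Let $\eta$ be the counting measure of the excursions, integrated against $\Lambda/S$. Its occupation measure is at most $\nu$. Its mass is at least $\kappa-|M|/S$, where $|M|$ is the total mass of $M$. Take $S=2|M|/\kappa$ and scale $\eta$ down to mass $\kappa/2$.

Since $\int(E_\theta s_\theta^2)^{1/2}d\nu<\infty$, almost every excursion has finite length. Define $\gamma_t$ by (4), with $u_t=s_{\theta(t)}$. The differential equation says that $\int_{A_i}\gamma_t\,d\mu$ is the coordinate $x_i$ of the excursion at time $t$. The sets $A_i$ determine finite signed measures. Hence $\gamma_t=p_{\theta(t)}$ for almost every $t$, and $\gamma_T=p_1$. This proves the claim.

Each path contributes $\phi(x(\theta_1))-\phi(x(\theta_0))$ to the left side of (7). Subtracting the occupation measure of $\eta$ from $\nu$ therefore replaces $\kappa$ by $\kappa/2$. Start from $\nu=\xi$ and $\kappa=1$, and repeat. The resulting measures on paths sum to a probability measure whose occupation measure is at most $\xi$. This is (6). □

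### A.2 Proof of Lemma 1

For a finite set $S\subset\Theta$ containing both targets, and a real number $r$, let

$$C_S(r)=\{h\in L^2(p_0+p_1):E_0h=0,\ \Delta(h)\ge r,\ \operatorname{var}_\theta(h)\le1\text{ for }\theta\in S\}.$$

This set is convex. It is closed, by Fatou's lemma applied to $\operatorname{var}_\theta(h)=\frac12E_\theta\{h(\omega)-h(\omega')\}^2$. It is bounded, because

$$|\Delta(h)|\int\min(p_0,p_1)\,d\mu\le E_0|h-E_0h|+E_1|h-E_1h|\le2.$$

It is therefore weakly compact. Intersecting over all $S$ and all $r<\delta$ shows that the supremum in (8) is attained by a possibly unbounded function, a fact used in A.3.

For $r=\delta'$ the intersection over all $S$ is empty, so some $C_S(\delta')$ is empty. For that $S$ and every bounded $h$, we have $\Delta(h)^2\le\delta'^2\max_{\theta\in S}\operatorname{var}_\theta(h)$. Hence

$$\min_{\theta\in S}\{2\Delta(h)-\operatorname{var}_\theta(h)\}\le\delta'^2.$$

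The expressions in braces are concave in $h$. The vectors in $\mathbb R^S$ that lie below them for some $h$ thus form a convex set, disjoint from $(\delta'^2,\infty)^S$. A separating hyperplane gives a probability vector $\xi^*$ with

$$2\Delta(h)-\int\operatorname{var}_\theta(h)\,d\xi^*\le\delta'^2$$

for all bounded $h$. Optimizing over multiples of $h$ proves the lemma. □

### A.3 Proof of Theorem 3(b)

Suppose $\delta=\rho$. This value is positive because $p_0\ne p_1$. By A.2 there is an $h$ with $E_0h=0$, $E_1h=\rho$ and $\operatorname{var}_\theta(h)\le1$ for all $\theta$. Take a sequence of paths with lengths $\ell\to\rho$, parameterized by arc length so that $E_{\theta(t)}u_t^2=1$. Put

$$m(t)=\int_0^t\operatorname{cov}_{\theta(s)}(h,u_s)\,ds,\qquad M(t)=\int_0^tm(s)\,ds.$$

By (4) and truncation, $m(t)=E_{\theta(t)}h$ almost everywhere and $m(\ell)=\rho$. Since $|m'|\le1$, we have $t-(\ell-\rho)\le m(t)\le t$. Thus $M(t)-t^2/2\to0$ uniformly. Moreover, the residual $r_t=u_t-h+m(t)$ satisfies

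$$\int_0^\ell E_{\theta(t)}r_t^2\,dt\le2(\ell-\rho)\to0.\tag{10}$$

Let $g$ be bounded and vanish outside $\{|h|\le k\}$. For fixed $t$, put

$$g_s=g\exp\{(t-s)h+M(s)-M(t)\}.$$

These functions are uniformly bounded, and $(d/ds)\int g_s\gamma_s\,d\mu=E_{\theta(s)}[g_sr_s]$ almost everywhere. Integrating over $0\le s\le t$ and using (10) gives, uniformly in $t\le\ell$,

$$\int g\gamma_t\,d\mu-E_0\big[g\,e^{th-t^2/2}\big]\to0.\tag{11}$$

Taking $t=\ell$ shows that $p_1=p_0\exp(\rho h-\rho^2/2)$.

Now fix $0<t<\rho$ and take $g=1\{|h|\le k\}$. By Chebyshev's inequality and the continuity of $\gamma_t$, the first term of (11) lies between $1-(1+\ell^2)/k^2$ and $1$. Passing to the limit, and then letting $k\to\infty$, gives $E_0e^{th}=e^{t^2/2}$. A Laplace transform on an interval determines the distribution, so $h$ is standard normal under $p_0$. Hence $\log(p_1/p_0)$ is normal. □

### A.4 Proof of Theorem 3(c)

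Let $W_k$ be the set of factors with $1/k\le w\le k$. It is a separable metric space under convergence in $p_0$-probability. The likelihood ratio in (2) is at most $k^{2n}$ on $W_k$. Hence a finite variance at $w=1$ implies a finite variance at every $w$, and by Theorem 1 part (a) applies to every modified problem. By dominated convergence, each such variance is continuous on $W_k$.

On a separable metric space, an infimum of continuous functions equals the infimum of a countable subfamily. There is thus a list of unbiased procedures, the $j$th using $n_j$ draws, whose costs $c_j(w)=n_j\operatorname{var}^w(\hat\lambda_j)$ satisfy $\inf_jc_j(w)=\delta(w)^2$ for every $w$.

Estimate $c_j$ from the sample variance of independent pilot replicates. Because the likelihood ratios are bounded, the estimates $\hat c_j$ converge in mean uniformly on $W_k$. Let $k=k(n)\to\infty$ so slowly that $\max_{j\le k}n_j=o(n)$ and that $o(n)$ pilot draws give

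$$\sum_{j\le k}E^w|\hat c_j-c_j(w)|\le1/k\qquad\text{on }W_k.$$

Spend the remaining draws on replicates of the procedure with the smallest $\hat c_j$, and average them. The result is unbiased given the pilot. For $w\in W_k$,

$$n\operatorname{var}^w(\hat\lambda_n)\le\{1+o(1)\}\Big\{\min_{j\le k}c_j(w)+2/k\Big\}.$$

Together with the lower bound in Theorem 3, this proves (c). □

### A.5 Proof of Theorem 4

Call $h$ *admissible* if it has variance at most one under every normal density. Let $G$ be standard normal, let $Y=\log|G|$, and put $\tau^2=\operatorname{var}(Y)=\pi^2/8$. Below, $C$ denotes absolute constants.

*Upper bound in (a).* The density of $Y$ is $\varphi(y)\propto\exp(y-e^{2y}/2)$. Let $Y^*$ have the zero-bias density (Goldstein and Reinert, 1997)

$$\varphi^*(y)=\tau^{-2}\int_y^\infty(x-EY)\varphi(x)\,dx.$$

Since $\varphi^*/\varphi=O(1+|y|)$, the integral $\chi^2=\int(\varphi^*)^2/\varphi$ is finite.

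For bounded admissible $h$, put $k(y)=\{h(e^y)+h(-e^y)\}/2$. Then $k(t+Y)$ has mean $Eh(e^tG)$ and variance at most one. Since $\tau^2(\varphi^*)'=-(y-EY)\varphi$, Fubini's theorem gives

$$\tau^2\,|Ek(T+Y^*)-Ek(Y^*)|=\left|\int_0^T\operatorname{cov}\{Y,k(t+Y)\}\,dt\right|\le\tau T.$$

Also $|Ek(t+Y^*)-Ek(t+Y)|\le\chi$, by the Cauchy–Schwarz inequality. For $D\ge1$, the means of $h$ under $N(0,1)$ and $N(0,D^2)$ therefore differ by at most $\tau^{-1}\log D+2\chi$. The same holds at center $D$, and $N(0,D^2)$ is joined to $N(D,D^2)$ by a path of length one. Using $\delta\le D$ when $D<1$, we obtain

$$\delta\le2\tau^{-1}\log(1+D)+C\qquad\text{for all }D>0.\tag{12}$$

*Lower bound in (a).* We first show that $\operatorname{var}(\log|m+G|)\le\tau^2$ for all $m$. The variable $(m+G)^2$ is chi-squared with $1+2N$ degrees of freedom, where $N$ is Poisson with mean $\nu=m^2/2$. With $\psi$ the digamma function,

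$$4\operatorname{var}(\log|m+G|)=E\psi'(N+\tfrac12)+\operatorname{var}\psi(N+\tfrac12).$$

Let $e(\nu)=E(N+\frac12)^{-2}$, which is decreasing in $\nu$. The first term has derivative $-e(\nu)$, so it is at most $\psi'(\frac12)-\nu e(\nu)$. The second is at most $\nu e(\nu)$, by the Poisson Poincaré inequality $\operatorname{var}F(N)\le\nu E\{F(N+1)-F(N)\}^2$ (Klaassen, 1985). The sum is at most $\psi'(\frac12)=4\tau^2$, as claimed.

For $0<\varepsilon<1/4$, put

$$g(\omega)=\max\{0,\log(\varepsilon D/|\omega|)\},\qquad h(\omega)=g(\omega-D)-g(\omega).$$

Since $g$ is a contraction of $\log|\omega|$, each term of $h$ has variance at most $\tau^2$ under every normal density. The mean of any such density is at least $D/2$ away from one of the points $0$ and $D$. On the support of the corresponding term, the density is at most $4/(D\sqrt{2\pi e})<1/D$. As $\int g^2\,d\omega=4\varepsilon D$, that term has second moment at most $4\varepsilon$.

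Hence $h/(\tau+2\sqrt\varepsilon)$ is admissible. Since $EY<0$, we also have $\Delta(h)\ge2\log(\varepsilon D)-4\sqrt\varepsilon$. Taking $\varepsilon=1/\log D$ completes the proof of (a).

*Upper bound in (b).* After an affine change of variables, the targets are $N(0,I)$ and $N(m,A^2)$, with $A=\operatorname{diag}(\sigma_i)$ and $\sigma_i>0$. Then

$$2J=\sum_i\{(\sigma_i-\sigma_i^{-1})^2+m_i^2+m_i^2/\sigma_i^2\}.\tag{13}$$

Let $h$ be bounded and admissible. Convolution with a narrow normal density preserves admissibility and changes $\Delta(h)$ arbitrarily little. We may thus assume that $h$ is continuous, and the variance bound then extends to degenerate normal distributions. With $Z\sim N(0,I)$, put

$$X_t=tm+\{I+t(A-I)\}Z,\qquad H(t)=Eh(X_t),\qquad t\in\mathbb R.$$

For fixed $Z$ and normally distributed $t$, the vector $X_t$ is normal on a line, so $h(X_t)$ has variance at most one. Averaging over $Z$ shows that $H$ is admissible in one dimension.

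The Fisher information about $t$ in $X_t$ is

$$\sum_i\frac{m_i^2+2(\sigma_i-1)^2}{\{1+t(\sigma_i-1)\}^2}.$$

By (13), this is at most $4J$ at $t=0$ and at $t=1$. Put $\varepsilon=1/(4\sqrt J)$. Within distance $\varepsilon$ of either point, each factor $1+t(\sigma_i-1)$ retains at least half of its value at that point, so the information is at most $16J$. On these two intervals, $H$ therefore stays within $1$ of $H(0)$ and of $H(1)$, respectively.

Since $P(|G|\le1)>1/2$ and $H$ is admissible, it follows that

$$|EH(j+\varepsilon G)-H(j)|\le3,\qquad j=0,1.$$

Applying (12) to $H$, after rescaling so that $D=1/\varepsilon$, gives

$$\Delta(h)=H(1)-H(0)\le\tau^{-1}\log(1+J)+C.$$

*Lower bound in (b).* Carbery and Wright (2001, Theorem 8) show that

$$P\{|Q|\le\varepsilon(EQ^2)^{1/2}\}\le C\sqrt\varepsilon$$

for every nonzero polynomial $Q$ of degree at most two and every normal density. Together with Markov's inequality for the upper tail, this bounds the second moment of $\log|Q|-\frac12\log EQ^2$ by an absolute constant. Thus $C^{-1}\log|Q|$ is admissible, and

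$$E_1Q^2/E_0Q^2\le e^{C(\delta+1)}.$$

For $Q=m\cdot\omega$, this ratio is at least $|m|^2$. For $Q=\sum_i\beta_i(\omega_i^2-1)$, with $\beta_i=\max(\sigma_i^2-1,0)$, it is at least $|\beta|^2/2$. (If $m$ or $\beta$ vanishes, the corresponding choice is not needed.) Exchanging the targets bounds $\sum_i m_i^2/\sigma_i^2$ and $\sum_i\max(\sigma_i^{-2}-1,0)^2$ in the same way. By (13), $2J\le6e^{C(\delta+1)}$, which is the required lower bound. □
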